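# A Fast Head Makes Finite-Width Q-Learning Converge: A Stackelberg Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Giving the final layer of a Q-network a larger learning rate than its hidden layers can help in practice, but the Stackelberg theory of such learning rates does not cover bootstrapped targets. We prove that single-sample Q-learning with a target network and a fast head converges from random initialization to the optimal action-value function, on a two-layer network of fixed finite width. We assume that this function is itself a finite network, that transitions have a smooth density, and that the sampling density is smooth and positive. Sampling may be off-policy, and Bellman completeness is not required. The squared error decays as $k^{-\kappa}$ for any $\kappa<1/3$, in every dimension. The proof uses one potential function that serves all nearby bootstrapped targets. It shows that some hidden units converge to the true features while the rest stay spread out forever. We also show that, at any width, small uniform learning rates can fail permanently on a problem whose value function is a single neuron.

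## 1 Introduction

A Q-network consists of a body, which computes features of the state, and a linear head, which turns them into action values. Because its targets are produced by the network itself, the body has two tasks. It must find the features of the optimal value function. It must also remain able to fit the intermediate targets, which need other features.

Zeng, Bhatt and Ganesh (2026) interpret training with a slow body and a fast head as Stackelberg optimization. They prove convergence to stationary points, and to the optimum when the reduced objective is strongly convex. They also test a fast head in deep Q-learning, and note that their theory does not apply there because the update is not the gradient of a fixed loss.

We ask whether a fast head makes neural Q-learning converge to the right answer, and whether a single learning rate can fail where two succeed. For a two-layer model, both answers are yes.

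**Main Contributions**

- We prove global convergence of off-policy Q-learning to $Q^\star$ with both layers trained (Theorem 3.4). The width is independent of the desired accuracy, and there is no error floor. To our knowledge this is the first such guarantee.
- We identify two mechanisms. A fixed potential measures the progress of the body against a moving target (Proposition 4.1). The distribution of hidden units changes at a speed *quadratic* in the error, which prevents feature collapse over an infinite horizon (Proposition 4.2).
- We give a problem on which a slow head fails at every width (Theorem 3.5). After rescaling the rewards, this separates uniform from non-uniform learning rates.

### 1.1 Related Work

**Neural Temporal-Difference Learning.** Cai et al. (2019) and Xu and Gu (2020) study networks that remain near initialization. Their bounds contain a term that vanishes only at infinite width, and their Q-learning results need a condition relating the sampling and greedy policies. Zhang et al. (2020) and Settai et al. (2026) allow feature learning in mean-field limits, the latter with added noise. Fan et al. (2020) assume that each regression problem is solved globally, and Zhang et al. (2023) start near the optimal parameters. Li et al. (2026) quantify the gain of a neural TD update over head-only training. Our assumptions on the environment differ from those of these works and are in some respects stronger. In return we obtain exact convergence at fixed width from a random start.

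**Two-Time-Scale Training and Feature Collapse.** Marion and Berthier (2023), Barboni et al. (2025) and Boursier and Flammarion (2026) analyze fast output layers in regression. Kumar et al. (2021) and Lyle et al. (2022) document the loss of capacity under bootstrapping. Our negative example relies on the early alignment of neurons, as studied by Boursier and Flammarion (2025).

**Teacher–Student Landscapes.** Zhou et al. (2021) prove local convergence for positive output weights, and Zhou and Ge (2024) treat signed weights using weight decay. From the former we take the idea of moving nearby units toward the teacher while shrinking the others, and the test-function argument behind Lemma 4.3. These results do not apply to Bellman targets, which are generally not finite networks. Chizat et al. (2026) use the Sobolev form of the loss and commutator estimates for smooth targets at infinite width. Our positive commutator follows the approach of Mourre (1981), and the averaging step in its proof follows Arveson (1977).

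## 2 Formulation

Let $d\ge2$. The state space $\mathcal S$ is the unit sphere of $\mathbb R^d$ with $x$ and $-x$ identified. It has dimension $D=d-1$ and carries the uniform probability measure. The space $\mathbb R^D$ embeds in it through $y\mapsto(y,1)/|(y,1)|$, which gives the hidden units biases.

The action set $\mathcal A$ is finite, the discount is $\gamma\in(0,1)$, the reward is $r$, and the transition density is $P$. The optimal action-value function $Q^\star$ is the fixed point of
$$(\mathcal TQ)(x,a)=r(x,a)+\gamma\int P(x'|x,a)\max_{a'}Q(x',a')\,dx'.$$
State–action pairs are sampled with joint density $p_a(x)$, and $\|F\|^2=\sum_a\int F(x,a)^2p_a(x)\,dx$.

### 2.1 Functional Form and Parameter Partitioning

The body $M=(m_1,\dots,m_n)$ lies in a product $\mathcal M$ of unit spheres. The head $w=(w_i^a)$ lies in the Euclidean ball $\mathcal W$ of radius $B$. The network is
$$Q_{M,w}(x,a)=\sum_{i=1}^n w_i^a\,|m_i^\top x|.$$
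The activation is $|u|=\mathrm{ReLU}(u)+\mathrm{ReLU}(-u)$, as in Zhou et al. (2021). We regard the $m_i$ as points of $\mathcal S$. They form an *$h$-net* if every point of $\mathcal S$ is within distance $h$ of one of them. Initially the $m_i$ are independent and uniform, and $w=0$.

### 2.2 Non-Uniform Learning Rates

Write $Q_k=Q_{M_k,w_k}$. Iterations are grouped into periods, and the target network $\bar Q$ is set to the current network at the start of each period. Iteration $k$ draws a fresh transition $(x_k,a_k,x_k')$ and performs
$$
\begin{aligned}
\delta_k&=Q_k(x_k,a_k)-r(x_k,a_k)-\gamma\max_a\bar Q(x_k',a),\\
M_{k+1}&=\operatorname{proj}_{\mathcal M}\big(M_k-\alpha_k\delta_k\,\partial_MQ_k(x_k,a_k)\big),\\
w_{k+1}&=\operatorname{proj}_{\mathcal W}\big(w_k-\beta_k\delta_k\,\partial_wQ_k(x_k,a_k)\big).
\end{aligned}\tag{1}
$$
The derivatives exist almost surely. Within a period, (1) is the two-rate update of Zeng et al. (2026) for the loss
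$$f(M,w)=\tfrac12\|Q_{M,w}-\mathcal T\bar Q\|^2 .$$
We write $\nabla_M$ for the gradient along $\mathcal M$. The *head gap*
$$\Gamma(M,w)=\max_{w'\in\mathcal W}\langle\nabla_wf(M,w),w-w'\rangle$$
vanishes exactly when $w$ attains the Stackelberg objective $\Phi(M)=\min_{w\in\mathcal W}f(M,w)$. Both $f$ and $\Phi$ change at every target update.

## 3 Non-Uniform Learning Rates Solve the Bellman Equation

**Assumption 3.1.** For each $a$, the density $P(x'|x,a)$ is smooth in $(x,x')$, and $p_a$ is smooth and strictly positive.

No relation between $p$ and $P$ is imposed. In particular, $\mathcal T$ need not contract the norm $\|\cdot\|$.

**Assumption 3.2.** We have $Q^\star(x,a)=\sum_{j=1}^Jc_j^a|v_j^\top x|$ for distinct $v_j\in\mathcal S$ and nonzero $c_j\in\mathbb R^{\mathcal A}$.

The directions, the signs and the number $J$ are arbitrary. Every such network is the optimal value function of every kernel $P$ for a suitable reward. We do not assume that $\mathcal T$ maps networks to networks.

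Errors propagate between periods as in fitted value iteration (Munos and Szepesvári, 2008). We track them in the norm
$$N(F)=\max\Big\{\|F\|,\ \sup_{x,a}\int P(x'|x,a)\max_{a'}|F(x',a')|\,dx'\Big\}.$$

**Lemma 3.3.** There is $C_0$ such that $\|F\|\le N(F)\le\min\{C_0\|F\|,\|F\|_\infty\}$. Moreover, $\|\mathcal TQ-Q^\star\|_\infty\le\gamma N(Q-Q^\star)$.

Index the periods by $t\ge-\lceil\log n\rceil$. Period $t$ has length $K_t$ and constant rates $\alpha_t,\beta_t$, where
$$
K_t=\lceil K\gamma^{-\max(t,0)}\rceil,\qquad \beta_t=K_t^{-2/3},\qquad \alpha_t=\frac{T_t}{K_t},\qquad
T_t=\begin{cases}0,&t<0,\\ \gamma^{-\kappa t}\,n\log n,&t\ge0.\end{cases}\tag{2}
$$
The periods $t<0$ are a warm-up for the head. Afterwards the head rate decays like $k^{-2/3}$ and the body rate like $k^{-(1-\kappa)}$.

**Theorem 3.4.** Under Assumptions 3.1 and 3.2 there are constants $B_0,C$ with the following property. Fix $B\ge B_0$, $\kappa\in(0,1/3)$, $h>0$ and $\zeta\in(0,1)$. There is $n_0$ such that, for every $n\ge n_0$ and every sufficiently large $K$, the iterates of (1)–(2) satisfy the following with probability at least $1-\zeta$, simultaneously for all $k$ after the warm-up:

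1. $\|Q_k-Q^\star\|^2\le(K/k)^{\kappa}$.
2. Every $v_j$ is within distance $C(K/k)^{\kappa/3}$ of a hidden unit.
3. The hidden units form an $h$-net.

One network therefore reaches every accuracy. This requires feature learning: by Lemma 4.3, a frozen random body leaves a squared error of order at least $n^{-3/D}$.

The next result shows that width cannot replace a sufficiently fast head.

**Theorem 3.5.** There is a problem satisfying Assumptions 3.1 and 3.2, with $d=2$, one action and $J=1$, for which the following holds. Fix any $n$, any $B\ge1$ and $\zeta\in(0,1)$. For every sufficiently small $\tau>0$ there is $\sigma>0$ such that, for all deterministic rates with
$$\beta_k=\tau\alpha_k,\qquad\sum_k\alpha_k^2\le\sigma,$$
and all period lengths, we have $\inf_k\|Q_k-Q^\star\|\ge1/2$ with probability at least $1-\zeta$.

Multiplying the rewards and $B$ by $\Lambda$ is equivalent to replacing $(\alpha_k,\beta_k)$ by $(\Lambda^2\alpha_k,\beta_k)$. Take $n\ge n_0$ and $\Lambda=\tau^{-1/2}$. On the rescaled problem, every *uniform* schedule with a small enough square sum fails, while (2) with $\alpha_t$ divided by $\Lambda^2$ succeeds on the same network. For large $K$, the failing schedules include both baselines of Zeng et al. (2026), in which all layers use the body rate or all use the head rate. The reward scale depends on $n$, and large uniform steps are not covered.

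## 4 What Enables Global Convergence

Fix a target network and put $E=N(\bar Q-Q^\star)$. For a smooth function $\psi$ on $\mathcal S$, define $V_\psi(M)=\sum_i\psi(m_i)$. Let $\|c\|_1=\sum_{j,a}|c_j^a|$. The constants in this section do not depend on $n$, $B$ or $\bar Q$.

**Factor I: One Potential for All Targets.**

**Proposition 4.1.** There is $C_1$ such that, for every $\varepsilon\in(0,1)$, there exist a smooth $\Xi:\mathcal S\to[0,\varepsilon]$ and $e_0>0$ with the following property. Suppose that $B\ge\|c\|_1+1$, that the units form an $h$-net with $h\ge\varepsilon$, and that $\max\{\sqrt{2f},E\}\le e_0$. Then
$$\langle\nabla_Mf,\nabla V_\Xi\rangle\ \ge\ \tfrac12f-3\Gamma-C_1h^2E^2 .$$

For a best-responding head we have $\Gamma=0$, and the inequality takes the place of convexity of $\Phi$. Since $V_\Xi$ does not depend on the target, its decrements telescope across periods. Its whole range is at most $\varepsilon n$.

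**Factor II: The Features Do Not Collapse.**

**Proposition 4.2.** If $\psi$ is smooth and $\nabla\psi(v_j)=0$ for all $j$, then for all $(M,w)$,
$$|\langle\nabla_Mf,\nabla V_\psi\rangle|\le C_\psi(f+E^2).$$

Cauchy–Schwarz gives only a bound of order $\sqrt f$, which we could not sum over time. The quadratic bound can be summed by Factor I. Only a small fraction of the units can then leave a given region, so the net that Factor I requires survives.

Finally, a small error forces recovery of the features.

**Lemma 4.3.** We have $\max_j\min_i\operatorname{dist}(m_i,v_j)\le C\|Q_{M,w}-Q^\star\|^{2/3}$.

## 5 Applications

### 5.1 Control

Let $\pi_k$ be greedy for $Q_k$. At each state, its action loses at most $2\max_a|Q_k-Q^\star|$ in $Q^\star$-value. The Bellman equations then give
$$\|Q^\star-Q^{\pi_k}\|_\infty\le2\gamma N(Q_k-Q^\star)+\gamma\|Q^\star-Q^{\pi_k}\|_\infty .$$
Hence $\|Q^\star-Q^{\pi_k}\|_\infty=O((K/k)^{\kappa/2})$ on the event of Theorem 3.4.

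### 5.2 Off-Policy Evaluation

The proof uses only that the maximum over actions is 1-Lipschitz in the supremum norm. It can be replaced by the average under any fixed policy $\pi$. Theorem 3.4 thus also covers off-policy temporal-difference learning with a target network, whenever $Q^\pi$ is a finite network.

## 6 Concluding Remarks & Future Directions

In this model, a fast head lets a Q-network learn exact features while retaining the capacity that bootstrapping needs. The rate exponent is independent of the dimension, but the constants are not. The required width is not explicit, and our use of a net makes it at least exponential in $d$. We also rely on the absolute-value activation, independent samples and growing target periods. Polynomial width, deeper bodies and updates without a target network remain open.

# Supplementary Material

## A Frequently Used Notations and Intermediate Results

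Constants $C$ depend only on the decision process and on $p$. Constants $C_n$ may also depend on $n$, $B$ and finitely many fixed test functions, but never on $K$ or the period.

Put $s=(D+3)/2$, so that the Sobolev spaces on $\mathcal S$ satisfy $H^s\subset C^1$ and $H^{s+1}\subset C^2$. Let $\mathcal C\mu(x)=\int|m^\top x|\,d\mu(m)$. We use three classical facts.

- **(F1)** The eigenvalue of $\mathcal C$ on harmonics of even degree $\ell$ is nonzero and has magnitude of exact order $(1+\ell)^{-s}$ (Bach, 2017, Appendix D). Hence $\mathcal C:H^u\to H^{u+s}$ is an isomorphism for every $u$.
- **(F2)** Let $\mathcal F$ be the Funk transform, which averages over the points orthogonal to a given point. For smooth $p>0$, the operator $\mathcal Fp\mathcal F$ is a classical elliptic pseudodifferential operator on $\mathcal S$ of order $1-D$ (Guillemin and Sternberg, 1977; Quinto, 1980). For $D=1$ it is a multiplication operator.
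- **(F3)** We use the standard symbol calculus and Gårding's inequality (Taylor, 1981). The latter implies that a self-adjoint classical operator of positive order with positive principal symbol has quadratic form at least $-C\|\cdot\|_{L^2}^2$.

The operator $(\Delta+D)\mathcal C$ is a nonzero multiple of $\mathcal F$, and $\Delta+D$ is invertible on $\mathcal S$. Therefore
$$A_a=(\mathcal Cp_a\mathcal C)^{-1}$$
is a positive, self-adjoint, classical elliptic operator of order $2s$. Its principal symbol $\sigma_a$ is positive. For $R=(R^a)_{a\in\mathcal A}$, the Hilbert norm $\|R\|_*^2=\sum_a\langle R^a,A_aR^a\rangle$ is equivalent to the $H^s$ norm.

**Lemma A.1.** We have $(\mathcal T\bar Q-Q^\star)(\cdot,a)=\mathcal C\varsigma^a$, where $\varsigma^a$ is smooth and $\|\varsigma^a\|_{C^1}\le CE$.

Given $(M,w)$ and $\bar Q$, define
$$R^a=\mathcal C\big[p_a\,(Q_{M,w}-\mathcal T\bar Q)(\cdot,a)\big].$$
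The residual is Lipschitz, so $R^a\in H^{s+1}$. Directly from the definitions,
$$
A_aR^a=\sum_iw_i^a\delta_{m_i}-\sum_jc_j^a\delta_{v_j}-\varsigma^a,\qquad \|R\|_*^2=2f,\tag{3}
$$
$$
\partial_{w_i^a}f=R^a(m_i),\qquad\nabla_{m_i}f=\sum_aw_i^a\nabla R^a(m_i).\tag{4}
$$
By (F1), $R$ is bounded in $C^2$ by $C_n$ and is a $C_n$-Lipschitz function of $(M,w)$ with values in $C^1$. Thus $f$ has a $C_n$-Lipschitz gradient.

For a smooth vector field $\xi$ and a smooth function $\eta$, put
$$X=\xi\cdot\nabla+\eta,\qquad \mathcal B_X(R)=\sum_a\langle XR^a,A_aR^a\rangle .$$
If $\xi$ and $\eta$ vanish at every $v_j$, then (3) and (4) give
$$
\sum_i\xi(m_i)\cdot\nabla_{m_i}f+\sum_{i,a}\eta(m_i)w_i^a\,\partial_{w_i^a}f
=\mathcal B_X(R)+\sum_a\int(XR^a)\,\varsigma^a.\tag{5}
$$
On component $a$, the form $\mathcal B_X$ is represented by
$$\tfrac12(A_aX+X^*A_a)=\tfrac12\big([A_a,\xi\cdot\nabla]+A_a\eta+(\eta-\operatorname{div}\xi)A_a\big).$$
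This operator has order $2s$, so $\mathcal B_X$ extends to $H^s$ with
$$|\mathcal B_X(R)|\le C_X\|R\|_*^2.\tag{6}$$
In coordinates $z$ with dual variable $\omega$, its principal symbol is $\sigma_ab_X$, where
$$
b_X=\eta+\tfrac12\big(\partial_\omega\log\sigma_a\cdot\partial_z(\xi\cdot\omega)-\xi\cdot\partial_z\log\sigma_a-\operatorname{div}\xi\big).\tag{7}
$$

**Lemma A.2 (Positive Commutator).** For every $\varepsilon\in(0,1)$ there are smooth $\Xi:\mathcal S\to[0,\varepsilon]$ and $\eta:\mathcal S\to[0,1]$ with the following properties. Both $\nabla\Xi$ and $\eta$ vanish at every $v_j$. We have $|\nabla\Xi|+|\Delta\Xi|\le C$, with $C$ independent of $\varepsilon$. For $X=\nabla\Xi\cdot\nabla+\eta$ and all $R\in H^s$,
$$\mathcal B_X(R)\ge\tfrac12\|R\|_*^2-C_\varepsilon\sum_{j,a}R^a(v_j)^2 .$$

## B Proof of Theorems

### B.1 Proof of Theorem 3.4

Sampling noise enters only through the following proposition, proved in Appendix C.

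**Proposition B.1 (One Period).** Fix a finite family of smooth functions $\psi$. Consider a period of length $L\ge C_n$ with $\beta=L^{-2/3}$ and $0\le\alpha\le\beta/C_n$. Number its iterates $0,\dots,L$, and let $f_k,\Gamma_k$ be the corresponding values. Conditionally on the past, with probability at least $1-2/L$:

- **(a)** $f_l\le2f_k+C_nL^{-1/3}$ for all $k\le l\le L$.
- **(b)** $\beta\sum_{k<L}\Gamma_k^2\le C_n(f_0+L^{-1/3})$.
- **(c)** For all $l\le L$ and each $\psi$ in the family,
$$\Big|V_\psi(M_l)-V_\psi(M_0)+\alpha\sum_{k<l}\langle\nabla_Mf,\nabla V_\psi\rangle(M_k,w_k)\Big|\le C_nL^{-1/12}.$$

Let $E_t$ be the value of $E$ in period $t$, and let $F_t$ be the loss of that period at its last iterate. Put $Z_t=T_tE_t^2$. Lemma 3.3 gives
$$E_{t+1}\le\gamma E_t+C_0\sqrt{2F_t}.\tag{8}$$
By convexity, $E_{t+1}^2\le\gamma E_t^2+2C_0^2F_t/(1-\gamma)$. Since $T_{t+1}\le\gamma^{-1/3}T_t$ for $t\ge0$,
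$$Z_{t+1}\le\gamma^{2/3}Z_t+C_3T_tF_t,\qquad C_3=\frac{2C_0^2\gamma^{-1/3}}{1-\gamma}.\tag{9}$$

**Choice of constants.** Put $C_2=(1+5C_3)/(1-\gamma^{1/3})$. Decrease $h$ until
$$\gamma^{2/3}+4C_1C_3h^2\le\gamma^{1/3}.$$
Choose finitely many nonzero smooth $\psi_l\ge0$, supported away from the $v_j$, such that any set meeting all their supports is an $h$-net. Let $C_h$ be the largest of their constants in Proposition 4.2. Choose $\varepsilon\le\min\{h,1/C_2\}$ with
$$\big(C_h(5C_2+1)+1\big)\varepsilon<\tfrac12\min_l\int\psi_l.\tag{10}$$
Take $\Xi$ and $e_0$ from Proposition 4.1. We next take $n$ large, and finally $K$ large.

For large $n$, with probability at least $1-\zeta/2$, the initial units satisfy $V_{\psi_l}\ge\frac n2\int\psi_l$ for all $l$ and form an $h_0$-net with $h_0=n^{-1/(2D)}$. These follow from the law of large numbers and a covering by $O(\sqrt n)$ balls of measure of order $n^{-1/2}$.

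For $t\ge0$,
$$\alpha_t/\beta_t=T_tK_t^{-1/3}\le K^{-1/3}\gamma^{(1/3-\kappa)t}\,n\log n.\tag{11}$$
For large $K$, Proposition B.1 therefore applies in all periods to the family $\{\Xi,\psi_l\}$, with total failure probability $\sum_t2/K_t\le\zeta/2$. We work on these events.

Each period starts with loss $\frac12\|\bar Q-\mathcal T\bar Q\|^2\le2E_t^2$. By (a), throughout period $t$,
$$f\le4E_t^2+C_nK_t^{-1/3}.\tag{12}$$

**The warm-up.** Initially $E\le\|Q^\star\|_\infty$. Suppose that $t<0$ and $E_t\le\|Q^\star\|_\infty+1$. By Lemma A.1, the target is the image under $\mathcal C$ of measures whose total variations sum to at most a constant $B_0$. We take $B_0\ge\|c\|_1+1$.

Moving their mass to the nearest hidden units gives a head in $\mathcal W$ with loss at most $B_0^2h_0^2/2$. By convexity, $f_k\le B_0^2h_0^2/2+\Gamma_k$. By (b), some $\Gamma_k$ is at most $C_nK^{-1/6}$. Part (a) then gives $F_t\le2B_0^2h_0^2$ for large $K$.

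Thus $E_{t+1}\le\gamma E_t+2C_0B_0h_0$ by (8). For large $n$ this maintains the assumed bound on $E_t$ and yields
$$E_0\le\gamma^{\log n}\|Q^\star\|_\infty+Ch_0.$$
The right side decays polynomially in $n$. Hence $Z_0=E_0^2\,n\log n\le\varepsilon n$ for large $n$.

**Error terms.** For $t\ge0$, put $u_t=C_n\big(\sqrt{\alpha_t/\beta_t}+K_t^{-1/12}\big)$ with a sufficiently large constant. Then $u_t$ bounds the error in (c), and it bounds $T_t$ times the error in (a). By (b) and Cauchy–Schwarz,
$$\alpha_t\sum_{k\in\text{period }t}\Gamma_k\le\sqrt{C_n\frac{\alpha_t}{\beta_t}\Big(Z_t+\frac{\alpha_t}{\beta_t}\Big)}\le u_t\qquad\text{if }Z_t\le n.\tag{13}$$
By (11), we may take $K$ so large that $17\sum_tu_t\le\varepsilon n$.

**The induction.** We claim that for all $t\ge0$,
$$S_t:=\sum_{j=0}^tZ_j\le C_2\varepsilon n.\tag{14}$$
This holds for $t=0$. Assume it for $t$, so that $Z_j\le n$ for $j\le t$. By (12), in periods $0,\dots,t$ both $E^2$ and $2f$ are at most $10/\log n$. This is below $e_0^2$ for large $n$.

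By Proposition 4.2, (12) and (c), at any time in these periods $V_{\psi_l}$ differs from its initial value by at most
$$\sum_{j\le t}\big(C_h(5Z_j+u_j)+u_j\big)<\frac n2\int\psi_l,$$
where we used (10). Every $V_{\psi_l}$ stays positive, so the units remain an $h$-net.

Proposition 4.1 therefore applies at every iteration of these periods. Put $I_j=\alpha_j\sum_{k\in\text{period }j}f_k$. Sum the proposition and use (c), (13) and $0\le V_\Xi\le\varepsilon n$ to obtain
$$\tfrac12\sum_{j\le t}I_j\le\varepsilon n+4\sum_ju_j+C_1h^2S_t .$$
Averaging (a) over $k$ gives $T_jF_j\le2I_j+u_j$. Hence
$$\sum_{j\le t}T_jF_j\le5\varepsilon n+4C_1h^2S_t.$$
Summing (9) now yields
$$S_{t+1}\le\varepsilon n+5C_3\varepsilon n+\gamma^{1/3}S_t\le C_2\varepsilon n.$$
This proves (14), and with it part 3.

**The rate.** For $k$ in period $t\ge0$, (12) and (14) give
$$\|Q_k-Q^\star\|^2\le4f+2E_t^2\le\frac{22n}{T_t}=\frac{22\gamma^{\kappa t}}{\log n}.$$
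Also $k\le CK\gamma^{-t}\log n$. Since $22(C\log n)^\kappa\le\log n$ for large $n$, part 1 follows. Part 2 follows from Lemma 4.3. ∎

### B.2 Proof of Theorem 3.5

Describe states by their angle $x$ modulo $\pi$, and sample them uniformly. Let $\gamma=0.9$. Let the next state have a fixed smooth density $\varrho$ supported within $0.01$ of $\pi/2$. Set
$$Q^\star(x)=-|\sin x|,\qquad r=Q^\star-\gamma\int\varrho\,Q^\star.$$
Then $\mathcal T\bar Q=Q^\star+b$, where $b=\gamma\int\varrho\,(\bar Q-Q^\star)$. In particular,
$$\Big|\int\varrho\,\bar Q\Big|\le0.05\quad\Longrightarrow\quad b\in[0.85,0.95].\tag{15}$$

Let $\vartheta_i\in[-\pi/2,\pi/2]$ be the angle of $m_i$, and put $W=\sum_iw_i$. Two units at angle $\vartheta\in[-\pi,\pi]$ have correlation
$$g(\vartheta)=\tfrac1\pi\big(|\sin\vartheta|+(\tfrac\pi2-|\vartheta|)\cos\vartheta\big)\in[\tfrac1\pi,\tfrac12].$$
We have $|g'(\vartheta)|\le|\vartheta|/2$ and $g'(\vartheta)=-\vartheta/2+O(\vartheta^2)$. By (4), the drift of (1) per unit of $\alpha_k$ is
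$$\dot\vartheta_i=-w_iR'(\vartheta_i),\qquad\dot w_i=-\tau R(\vartheta_i),\tag{16}$$
where
$$R(\vartheta)=\sum_jw_jg(\vartheta-\vartheta_j)+\tfrac1\pi(\cos\vartheta+\vartheta\sin\vartheta)-\tfrac{2b}\pi .$$

Before the head projection, each update equals its drift plus $\alpha_k$ times a bounded martingale difference, plus $O(\alpha_k^2)$. The same is true of the increment of $|\vartheta|^2$, counted only at steps with $|\vartheta|\le1$. By Doob's inequality, with probability at least $1-\zeta/2$, all partial sums of these errors are bounded by a quantity that tends to zero with $\sigma$. With probability at least $1-\zeta/2$, all initial angles satisfy $|\vartheta_i|\le\pi/2-\zeta/(2n)$. We work on both events. The bounds below keep the head projection inactive.

**The features collapse.** Put
$$W_1=\min\Big\{0.01,\ \frac{\sin(\zeta/2n)}{2\pi}\Big\},\qquad t_1=\frac{W_1}{n\tau},\qquad \underline w=\frac{0.01W_1}n.$$
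Consider (16) with any input $b(t)\in[0.85,0.95]$. While $w\ge0$ and $W\le W_1$, we have $0.03\le-R\le0.3$. Therefore $0.03\tau t\le w_i\le0.3\tau t$ on $[0,t_1]$.

At an index attaining $\Theta=\max_i|\vartheta_i|$,
$$\operatorname{sgn}(\vartheta_i)R'(\vartheta_i)\ge\big(\tfrac1\pi\cos\Theta-W\big)\Theta\ge W_1\Theta.$$
Thus $\Theta$ is nonincreasing, and
$$\Theta(t_1)\le\tfrac\pi2\exp\big(-0.015W_1^3/(n^2\tau)\big),\qquad w_i(t_1)\ge3\underline w.$$

Use the time $t=\sum_{l<k}\alpha_l$ and the realized input $b$. For fixed $\tau$ and small $\sigma$, Grönwall's inequality keeps the iterates arbitrarily close to this solution on $[0,t_1]$. Then $\|Q_k\|_\infty\le0.01$, so (15) justifies the assumed range of $b$ by induction. If time $t_1$ is never reached, the proof is complete. Otherwise, at the first iteration $k_1$ that reaches it, $w_i\ge2\underline w$, $W\le0.01$ and $|\vartheta|=o(1)$. Here $o(1)$ denotes quantities made uniformly small by choosing first $\tau$ and then $\sigma$.

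**The collapse is permanent.** Let $\mathcal U=\{w_i\ge\underline w\ \forall i,\ W\le0.6,\ |\vartheta|\le\theta_0\}$. For a small $\theta_0\le0.01$ depending on $\underline w$, on $\mathcal U$ we have
$$\sum_i\vartheta_iw_iR'(\vartheta_i)=\Big(\frac1\pi-\frac W2\Big)\sum_iw_i\vartheta_i^2+\frac12\Big(\sum_iw_i\vartheta_i\Big)^2+O(|\vartheta|^3)\ge0.01\,\underline w\,|\vartheta|^2 .$$
Every network in $\mathcal U$ satisfies the hypothesis of (15). Hence, until the first exit from $\mathcal U$,
$$R(\vartheta_i)=\tfrac12(W-W^*)+O(|\vartheta|^2),\qquad W^*=\tfrac2\pi(2b-1)\in[0.445,0.573].$$
Up to and including that exit, summing the increments of $|\vartheta|^2$ gives
$$|\vartheta_k|^2+0.02\,\underline w\sum_{k_1\le l<k}\alpha_l|\vartheta_l|^2=o(1).$$
Define $\widetilde W_k=W_{k_1}-\frac{n\tau}2\sum_{k_1\le l<k}\alpha_l(W_l-W_l^*)$. Then
$$w_{i,k}=w_{i,k_1}+(\widetilde W_k-W_{k_1})/n+o(1),\qquad W_k=\widetilde W_k+o(1).$$
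Thus $\widetilde W_{k+1}$ is a convex combination of $\widetilde W_k$ and a number in $[0.44,0.58]$. It follows that $W_{k_1}\le\widetilde W_k\le0.58$. All inequalities defining $\mathcal U$ remain strict, so there is no exit.

We conclude that $Q_k\ge-0.01$ for all $k$. Since $Q^\star\le0$ and $\|Q^\star\|=2^{-1/2}$, the error always exceeds $1/2$. ∎

## C Proof of Propositions

### C.1 Proof of Proposition 4.1

Take $\Xi,\eta,X$ from Lemma A.2. Put $e=\sqrt{2f}$ and $g=\nabla_wf$, and let $\rho$ be the distance in Lemma 4.3. Then $\|R^a\|_{C^1}\le Ce$ and $\rho\le C(e+E)^{2/3}$. Comparing $v_j$ with its nearest unit and using (4) gives
$$|R^a(v_j)|\le\|g\|+C\rho e.$$
By (3) and Lemma A.1,
$$\langle g,w\rangle=e^2+\sum_{j,a}c_j^aR^a(v_j)+\sum_a\int R^a\varsigma^a\ge-\|c\|_1\|g\|-C(\rho+E)e.$$
Since $\Gamma=\langle g,w\rangle+B\|g\|$ and $B\ge\|c\|_1+1$, we obtain
$$\|g\|\le\Gamma+C(\rho+E)e.\tag{17}$$

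We now bound three terms in (5), decreasing $e_0$ as needed.

First, $|R^a(v_j)|$ is bounded both by $Ce$ and by $\Gamma+C(\rho+E)e$. Multiplying these bounds gives $C_\varepsilon\sum R^a(v_j)^2\le\Gamma+e^2/8$ for small $e_0$. Hence $\mathcal B_X(R)\ge\frac38e^2-\Gamma$.

Second, for small $e_0$ we have $\rho+E\le\varepsilon\le h$. The net property and (17) then give $\|R^a\|_\infty\le\Gamma+Che$. Integrating by parts,
$$\Big|\sum_a\int(XR^a)\varsigma^a\Big|\le CE(\Gamma+Che)\le\Gamma+\tfrac18e^2+C_1h^2E^2 .$$
The constant $C_1$ is independent of $\varepsilon$, because the bounds on $\eta$, $\nabla\Xi$ and $\Delta\Xi$ are.

Third, the head with entries $(1-\eta(m_i))w_i^a$ lies in $\mathcal W$. The second sum on the left of (5) is therefore at most $\Gamma$.

Substituting into (5) gives $\langle\nabla_Mf,\nabla V_\Xi\rangle\ge\frac14e^2-3\Gamma-C_1h^2E^2$. ∎

### C.2 Proof of Proposition 4.2

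Apply (5) with $\xi=\nabla\psi$ and $\eta=0$. By (6) and Lemma A.1, the right side has absolute value at most $C_\psi(f+E\sqrt f)$. ∎

### C.3 Proof of Proposition B.1

Following Davis and Drusvyatskiy (2019), we use a Moreau envelope, here in the head only:
$$\varphi(M,w)=\min_{w'\in\mathcal W}\Big\{f(M,w')+\frac n2\|w-w'\|^2\Big\}.$$
Let $\hat w$ be the minimizer, and put $d_k=f(M_k,w_k)-f(M_k,\hat w_k)$. Since $\|Q_{M,w}-Q_{M,w'}\|\le\sqrt n\|w-w'\|$, we have
$$\varphi\le f\le2\varphi,\qquad d_k\ge\tfrac n2\|w_k-\hat w_k\|^2,\qquad d_k\ge f_k-\varphi_k.$$
Moving a fraction $\lambda\in[0,1]$ toward the maximizer defining $\Gamma$ gives $\varphi\le f-\lambda\Gamma+4nB^2\lambda^2$. As $\Gamma$ is bounded, the choice $\lambda=\Gamma/C_n$ shows that $\Gamma_k^2\le C_nd_k$.

Let $\hat G_k,\hat g_k$ be the stochastic gradients for the body and head in (1). They are bounded by $C_n$. The tangential part of $\hat G_k$ has conditional mean $\nabla_Mf(M_k,w_k)$, and $\hat g_k$ has conditional mean $\nabla_wf(M_k,w_k)$.

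Put $H_k=\nabla_Mf(M_k,\hat w_k)$. Use $\hat w_k$ as a candidate in $\varphi_{k+1}$. Smoothness of $f$ and nonexpansiveness of $\operatorname{proj}_{\mathcal W}$ give
$$\varphi_{k+1}\le\varphi_k-\alpha\langle H_k,\hat G_k\rangle-n\beta\langle\hat g_k,w_k-\hat w_k\rangle+C_n\beta^2 .$$
By convexity in $w$ and the Lipschitz gradient, the two inner-product terms have conditional mean at most
$$-\tfrac\alpha2\|H_k\|^2+C_n\alpha d_k-n\beta d_k\le-U_k,\qquad U_k=\tfrac12\big(\alpha\|H_k\|^2+\beta d_k\big).$$
Their centered part $\nu_k$ satisfies $\nu_k^2\le C_n'\beta U_k$. By Hoeffding's lemma, for each starting index $k$,
$$\exp\Big(\frac1{C_n'\beta}\sum_{k\le j<l}(\nu_j-U_j/2)\Big)$$
is a supermartingale in $l$. Apply the maximal inequality at level $L^2$ and take a union bound over $k$. With probability at least $1-1/L$, for all $k\le l$,
$$\varphi_l+\tfrac12\sum_{k\le j<l}U_j\le\varphi_k+C_n(L\beta^2+\beta\log L)\le\varphi_k+C_nL^{-1/3}.$$
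This proves (a) and (b).

By Taylor expansion, the expression in (c) is a martingale with increments at most $C_n\alpha$, plus a remainder at most $C_nL\alpha^2$. Azuma's maximal inequality bounds it by $C_nL^{-1/6}\sqrt{\log L}$, simultaneously for the finite family, with probability at least $1-1/L$. ∎

## D Proof of Lemmas

### D.1 Proof of Lemmas 3.3 and A.1

The comparisons of norms hold because $P$ is a bounded probability density and $p$ is a probability density bounded below. Moreover,
$$(\mathcal T\bar Q-Q^\star)(x,a)=\gamma\int P(x'|x,a)\big(\max_{a'}\bar Q(x',a')-\max_{a'}Q^\star(x',a')\big)\,dx'.$$
The bracket is bounded in absolute value by $\max_{a'}|\bar Q-Q^\star|$, which gives the bound $\gamma E$. Differentiating under the integral bounds each $C^k$ norm by $C_kE$. Lemma A.1 follows from (F1) and Sobolev embedding. ∎

### D.2 Proof of Lemma 4.3

Fix $j$ and an action with $c_j^a\ne0$. Let $\rho_0$ be smaller than the injectivity radius and the separation of the $v_j$. Suppose that no unit lies within distance $\rho\le\rho_0$ of $v_j$.

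A rescaled bump of height one supported in this ball has $H^s$ norm at most $C\rho^{D/2-s}=C\rho^{-3/2}$. Pairing it with $\mathcal C^{-1}(Q_{M,w}-Q^\star)(\cdot,a)$ and using (F1) gives
$$|c_j^a|\le C\rho^{-3/2}\|Q_{M,w}-Q^\star\|.$$
Since $\mathcal S$ has bounded diameter, the restriction $\rho\le\rho_0$ affects only the constant. ∎

### D.3 Proof of Lemma A.2

Use normal coordinates $z$ on disjoint balls around the $v_j$. For a small $\iota>0$, choose a smooth radial $\chi:\mathbb R^D\to[0,1]$ that is supported in the unit ball, equals one near zero, and satisfies $|z||\nabla\chi|\le\iota$. A slowly varying function of $\log|z|$ has these properties. For small $\lambda$, define
$$Y_\lambda=\chi(z/\lambda)\,(z\cdot\nabla-1)$$
near each $v_j$, and $Y_\lambda=0$ elsewhere. This operator annihilates linear functions of $z$.

Let $H_0=\{R\in H^s:R^a(v_j)=0\ \forall j,a\}$, with norm $\|\cdot\|_*$. Smooth elements are dense in $H_0$. Let $S_\lambda$ be the bounded self-adjoint operator on $H_0$ that represents $\mathcal B_{Y_\lambda}$.

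**Step 1: the negative part is compact, up to a small shift.** Euler's identity gives $\omega\cdot\partial_\omega\log\sigma_a=2s$. Since $2s-D=3$, formula (7) yields
$$b_{Y_\lambda}=\Big(-1+\frac{2s-D}2\Big)\chi(z/\lambda)+O(\iota+\lambda)=\tfrac12\chi(z/\lambda)+O(\iota+\lambda).$$
Fix $\iota$ so that this exceeds $-1/8$ for all small $\lambda$. By (F3) and compactness of the embedding $H^s\subset L^2$, the essential spectrum of $S_\lambda$ lies in $[-1/8,\infty)$. Hence the negative part $N_\lambda=(S_\lambda+\frac18)_-$ is compact, and $S_\lambda\ge-\frac18-N_\lambda$.

**Step 2: $S_\lambda$ is bounded uniformly in $\lambda$.** It suffices to treat one action, one point $v_j$, and a smooth $R$ with $R(v_j)=0$ and $\|R\|_{H^s}\le1$. We drop the action index.

Take a fixed cutoff $\psi$ in the chart, equal to one near zero, and put $R_0=\psi\,(R-\nabla R(0)\cdot z)$. Then $Y_\lambda R=Y_\lambda R_0$, and this function is uniformly bounded. The difference $R-R_0$ is linear near zero, so pseudolocality bounds $A(R-R_0)$ on the support of $Y_\lambda R$. It remains to bound
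$$\langle Y_\lambda R_0,AR_0\rangle=\int Y_\lambda R_0\cdot\operatorname{Op}(q)R_0\,dz.$$
Here $q\in S^{2s}_{1,0}$ is the local symbol of $A$, with the volume density included, and $\operatorname{Im}q\in S^{2s-1}_{1,0}$.

Put $U(z)=\lambda^{-3/2}R_0(\lambda z)$ and $q_\lambda(z,\omega)=\lambda^{2s}q(\lambda z,\omega/\lambda)$. Because $2s=D+3$, the last integral equals $\int Y_1U\cdot\operatorname{Op}(q_\lambda)U\,dz$, and
$$\int(\lambda+|\omega|)^{2s}|\widehat U|^2\,d\omega\le C,\qquad U(0)=0,\qquad\nabla U(0)=0.\tag{18}$$
Use a smooth radial Fourier cutoff to write $U=U_{\rm lo}+U_{\rm hi}$, with spectra in $\{|\omega|\le2\}$ and $\{|\omega|\ge1\}$. By (18), $U_{\rm hi}$ is bounded in $H^s$, and hence in $C^1$.

Every derivative of $U_{\rm lo}$ of order $k\ge2$ is uniformly bounded, by Cauchy–Schwarz and $\int_{|\omega|\le2}|\omega|^{2k-2s}d\omega<\infty$. Its value and gradient at zero are bounded because they cancel those of $U_{\rm hi}$. Consequently $Y_1U_{\rm lo}$ is bounded in $H^s$, and $Y_1U$ is bounded in $L^1$.

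On $U_{\rm hi}$ we may replace $q_\lambda$ by its smooth truncation to $|\omega|\ge1/2$. Call the resulting operator $G_\lambda$. Its symbol is bounded in $S^{2s}_{1,0}$ and its imaginary part in $S^{2s-1}_{1,0}$, uniformly in $\lambda$. The integral splits into three bounded terms.

- The term $\langle Y_1U,\operatorname{Op}(q_\lambda)U_{\rm lo}\rangle$ is bounded. Indeed, $|q_\lambda|\le C(\lambda+|\omega|)^{2s}$ and (18) bound its second factor in $L^\infty$.
- The term $\langle Y_1U_{\rm lo},G_\lambda U_{\rm hi}\rangle$ is bounded by the duality of $H^s$ and $H^{-s}$.
- The real part of $\langle Y_1U_{\rm hi},G_\lambda U_{\rm hi}\rangle$ is bounded because
$$G_\lambda^*Y_1+Y_1^*G_\lambda=(G_\lambda^*-G_\lambda)Y_1+[G_\lambda,Y_1]+(Y_1+Y_1^*)G_\lambda$$
has order $2s$, uniformly in $\lambda$.

**Step 3: $S_\lambda\to0$ strongly.** Let $R\in H_0$ be smooth. Then $z\cdot\nabla R-R=O(|z|^2)$, so scaling gives
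$$\|Y_\lambda R\|_{H^s}=O(\lambda^{2+D/2-s})=O(\lambda^{1/2}).$$
For every $R'\in H_0$ we also have $|\langle Y_\lambda R',AR\rangle|\le C_R\lambda^D\|R'\|_*$. Polarization shows that $\|S_\lambda R\|_*\to0$. Step 2 and density extend this to all of $H_0$. The spectral theorem gives $\|N_\lambda R\|_*\le\|S_\lambda R\|_*$, so $N_\lambda\to0$ strongly as well.

**Step 4: averaging over scales.** The dual of the space of compact operators is the trace class. A bounded sequence of compact operators that tends to zero strongly therefore tends to zero weakly in that space. By Mazur's lemma, there are finitely many small scales $\lambda_l\le\varepsilon$ and convex weights $\pi_l$ with $\|\sum_l\pi_lN_{\lambda_l}\|\le1/8$.

Put $X=1+\sum_l\pi_lY_{\lambda_l}$. By Step 1,
$$\mathcal B_X(R)\ge\tfrac34\|R\|_*^2\qquad\text{for }R\in H_0.$$
The projection of a general $R$ onto the finite-dimensional space $H_0^\perp$ has squared norm at most $C\sum_{j,a}R^a(v_j)^2$. Together with (6) and Young's inequality, this gives the stated lower bound.

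It remains to identify $\Xi$ and $\eta$. Let $\bar\chi(|z|)=\sum_l\pi_l\chi(z/\lambda_l)$, and let $\rho(x)$ be the distance from $x$ to the nearest $v_j$. Then $X=\nabla\Xi\cdot\nabla+\eta$, where
$$\eta=1-\bar\chi(\rho),\qquad\Xi=\int_0^{\rho}u\,\bar\chi(u)\,du.$$
Both functions are smooth, and $\eta$ and $\nabla\Xi$ vanish at every $v_j$. We have $0\le\eta\le1$ and $0\le\Xi\le\varepsilon^2/2$. Finally, $u|\bar\chi'(u)|\le\iota$ gives $|\nabla\Xi|+|\Delta\Xi|\le C$, independently of $\varepsilon$. ∎
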